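\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle-Efficient PAC Learning of Stationary Nash-or-Better Policies\\
in Two-Player Markov Games with a Public Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the ``$\epsilon$-or-better Nash'' criterion of probably approximately correct (\textsc{pac}) multi-agent learning can be met by stationary play in every two-player discounted general-sum Markov game, by solving only stage games.
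The players share their observations and a public coin, and the benchmark at each state is some history-dependent $\epsilon$-Nash equilibrium.
A monotone iteration finds a stationary joint policy that gives both players their benchmark values, up to $\epsilon$, at all states at once.
It makes $\mathrm{poly}(|S|,1/\epsilon,1/(1-\gamma))$ calls to an arbitrary bimatrix Nash operator.
When one player has boundedly many actions, its running time is therefore polynomial in the size of the game, $1/\epsilon$ and $1/(1-\gamma)$, although stationary equilibria of such games are PPAD-hard to find.
The iteration yields a model-based \textsc{pac} algorithm for a single trajectory, with sample complexity $\Ot\big(|S||A^1||A^2|/(\epsilon^4(1-\gamma)^9)\big)$ and no saddle-point or global-optimum assumption.
Two results mark the limits, both with two actions per player: learning is PPAD-hard if the benchmark must be a single stationary equilibrium, and finding the stationary policy is PPAD-hard with four players.
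\end{abstract}

\section{Introduction}

Agents that learn together in an unknown environment need to know how long learning will take and what they will earn afterwards.
Multi-agent reinforcement learning (\textsc{marl}) poses this question in a Markov game.
A probably approximately correct (\textsc{pac}) guarantee answers it by bounding the number of time steps at which the agents' expected future rewards fall short of a benchmark.
Ideally the algorithm would work in every game, settle on a stationary policy, and solve nothing harder than one-shot stage games.
This paper studies when these three requirements can be met together.

In \emph{fully cooperative} and \emph{fully competitive} two-player games they can.
The value of a stage game is then monotone in its entries, so single-agent arguments carry over \cite{littman}.

In the \emph{mixed setting} this monotonicity fails, and value iteration may cycle \cite{zinkevich}.
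Nash Q-learning \cite{hu} therefore assumes that the stage games met during learning have global optima or saddle points.
Under such an assumption, Zehfroosh and Tanner \cite{zt} combine it with delayed Q-learning \cite{strehl} and give a sample complexity of $\Ot\big(|S||A^1||A^2|/(\epsilon^4(1-\gamma)^8)\big)$.
Without assumptions, approximate stationary equilibria are PPAD-hard to compute even in turn-based games, whose stage games are trivial \cite{dgz,jms}.
Allowing correlated play does not help, even with two players and two actions each \cite{dgz,farina}.
Existing methods for general games accordingly either call a solver for the whole Markov game \cite{ssm,he} or return time-dependent policies for a finite horizon \cite{kms,liu,dgz}.

The criterion of \cite{zt}, however, does not ask for an equilibrium.
It asks that each player earn nearly its equilibrium value \emph{or better}, and the hardness results above do not address this.
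Several earlier results come close.
For a single initial state, every feasible pair of values is attained by a stationary joint policy \cite{cmh}, but a \textsc{pac} guarantee concerns all the states that the trajectory keeps visiting.
Set-valued dynamic programming \cite{aps,macdermed} handles all states, but its policies must remember promised payoffs.
Simple profiles that dominate the players' min-max values are studied by Solan \cite{solan}.
In turn-based games, threats turn such play into Nash equilibrium play \cite{tr}.
With simultaneous moves, all equilibrium values may lie well above the min-max values.

This paper shows that the words ``or better'' restore monotonicity in \emph{every} two-player game.
The monotone quantity is the difference between the two players' values.
The players are given a public coin, and the benchmark at each state is some history-dependent $\epsilon$-Nash equilibrium.
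The results are as follows.
\begin{itemize}[leftmargin=*]
\item A stationary joint policy that is $\epsilon$-or-better at all states can be computed with polynomially many calls to any bimatrix Nash operator, and the benchmark can be taken subgame perfect (Theorem~\ref{thm:plan}).
The time is polynomial in the size of the game, $1/\epsilon$ and $1/(1-\gamma)$ if one player has boundedly many actions.
\item With the same kind of computation, the criterion can be met along one trajectory of an unknown game, with sample complexity linear in $|S||A^1||A^2|$ up to logarithms (Theorem~\ref{thm:pac}).
The bound is that of \cite{zt} times $1/(1-\gamma)$, with no assumption on the stage games.
Unlike theirs, the algorithm is model-based.
\item If the benchmark must be one stationary equilibrium, as it is in \cite{zt}, efficient learning is PPAD-hard even for learners with memory (Theorem~\ref{thm:stat}).
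Some relaxation of the benchmark is thus needed.
\item With four players, finding a stationary $\epsilon$-or-better policy is PPAD-hard even for the relaxed benchmark (Theorem~\ref{thm:four}).
The relaxation alone therefore does not make the problem easy.
\end{itemize}
As in \cite{zt}, the guarantee concerns values.
The learned policy need not itself be an equilibrium.

\section{Technical Preliminaries}

A two-player finite Markov game $M=\{S,A^1,A^2,R^1,R^2,T,\gamma\}$ consists of
\begin{center}
\begin{tabular}{ll}
$S$ & the states,\\
$A=A^1\times A^2$ & the action profiles,\\
$R^i:S\times A\to[0,1]$ & the reward of player $i$,\\
$T:S\times A\times S\to[0,1]$ & the transition probabilities,\\
$\gamma\in[0,1)$ & the discount factor.
\end{tabular}
\end{center}
Let $J=|S||A|$.
Both players observe the states, the action profiles and both rewards.
Before each move they also observe a \emph{public coin}, which is a fresh uniform number in $[0,1]$.
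A \emph{policy} of player $i$ maps everything observed so far to a distribution on $A^i$.
A \emph{stationary joint policy} $\pi$ assigns to each state a distribution $\pi(s)$ on $A$, which the players sample with the coin.

\begin{definition}
The \emph{value} of a pair of policies $\sigma$ at $s$ is
$v^i(s,\sigma)=\E\big[\sum_{t\ge0}\gamma^tR^i(s_t,a_t)\mid s_0=s\big]$.
The pair is an \emph{$\epsilon$-Nash equilibrium at $s$} if neither player can raise its value at $s$ by more than $\epsilon$ by changing its policy.
It is \emph{subgame perfect} if the same is true after every history.
\end{definition}

Write $v=(v^1,v^2)$.
Inequalities between pairs are coordinatewise, and a scalar is added to both coordinates.

\begin{definition}\label{def:pac}
A pair $w\in\mathbb R^2$ is \emph{$\epsilon$-or-better at $s$} if $w\ge v(s,\sigma)-\epsilon$ for some $\epsilon$-Nash equilibrium $\sigma$ at $s$, called the \emph{benchmark}.
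A joint policy is $\epsilon$-or-better at $s$ if its value is.
For a learning algorithm $\mathcal A$ run by both players, let $v(s_t,\mathcal A_t)$ be the expected discounted reward from step $t$ on, given the history up to $s_t$.
The algorithm is \emph{\textsc{pac} with sample complexity $N$} if, with probability at least $1-\delta$, the pair $v(s_t,\mathcal A_t)$ is $\epsilon$-or-better at $s_t$ for all but $N$ time steps.
\end{definition}

Throughout, $0<\epsilon<1/(1-\gamma)$.
``Polynomial'' means polynomial in $J$, $1/\epsilon$, $1/(1-\gamma)$, $\ln(1/\delta)$ and the bit length of the data.
The notation $\Ot$ hides powers of $\ln\frac{2J}{\epsilon\delta(1-\gamma)^2}$.

It is convenient to normalize by setting $r=(1-\gamma)R$ and $\bar v=(1-\gamma)v\in[0,1]^2$.
For a function $w$ on $S$, let $Tw(s,a)=\sum_{s'}T(s,a,s')w(s')$.
When $w$ takes values in $\mathbb R^2$, let $\B w=r+\gamma Tw$.
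Fix an accuracy $\eta\in(0,1]$ with $1/\eta$ an integer, and let $\Lambda=\{0,\eta,2\eta,\dots,1\}$.

\begin{definition}
Let $Q:A\to[0,1]^2$ be a stage game.
A pair $\xi$ of independent mixed actions \emph{supports $e\in\mathbb R^2$ in $Q$ with slack $\alpha$} if
\[
Q^i(\xi)\ge e^i-\alpha\quad\text{and}\quad Q^i(a^i,\xi^{-i})\le e^i+\alpha\qquad\text{for } i=1,2 \text{ and all } a^i\in A^i .
\]
A \emph{Nash operator} is any fixed map that sends each $Q$ to a point $\Nash(Q)\in\Lambda^2$ supported with slack $\eta$.
\end{definition}

The operator returns payoffs only, and it may select any equilibrium.
Rounding the payoffs of an $\eta/2$-equilibrium gives such an operator.
If $|A^1|$ is bounded, it can be evaluated in polynomial time: enumerate $\xi^1$ on a fine grid and solve the approximate equilibrium conditions, which are then linear in $\xi^2$.
For arbitrary action sets, time $|A|^{\Oh(\eta^{-2}\ln|A|)}$ suffices \cite{lmm}.

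\section{Characterization of a Stationary $\epsilon$-or-Better Policy}

This section gives local conditions under which a stationary joint policy is $\epsilon$-or-better everywhere.
The first ingredient is an approximate form of the self-generation of Abreu, Pearce and Stacchetti \cite{aps}.

\begin{definition}
A family of nonempty sets $E(s)\subseteq\Lambda^2$, $s\in S$, is \emph{self-generating} if for every $s$ and $e\in E(s)$ there is a selection $w(s')\in E(s')$, $s'\in S$, such that $e$ is supported in $\B w(s,:)$ with slack $2\eta$.
\end{definition}

\begin{lemma}[cf.\ \cite{aps}]\label{lem:aps}
Let $E$ be self-generating and let $e\in\conv E(s)$.
Then there is a subgame perfect $\frac{4\eta}{(1-\gamma)^2}$-Nash equilibrium $\sigma$ at $s$ with $\|\bar v(s,\sigma)-e\|_\infty\le\frac{2\eta}{1-\gamma}$.
\end{lemma}
\begin{proof}
In Appendix~\ref{app:aps}.
\end{proof}

For a \emph{weight} $\lambda\in[0,1]$, let $\ip\lambda e=\lambda e^1+(1-\lambda)e^2$.
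Given nonempty sets $E(s)\subseteq\Lambda^2$, define
\begin{equation}\label{eq:c}
\ell_\lambda(s)=\min_{e\in E(s)}\ip\lambda e,\qquad
c_s(x)=\max_{\lambda\in\Lambda}\,[\ell_\lambda(s)-\lambda x].
\end{equation}
The function $\lambda\mapsto\ell_\lambda(s)$ is concave and $1$-Lipschitz.
Call a profile $a$ \emph{$\lambda$-safe} at $s$ if
\[
\ip\lambda{r(s,a)}+\gamma T\ell_\lambda(s,a)\ge\ell_\lambda(s)-2\eta .
\]
Half-space conditions of this kind appear in approachability and in repeated games \cite{blackwell,fl}, where the weight in use changes with the history.
Here one weight must serve for each state.

The weight will be chosen through player 1's \emph{lead} over player 2.
For $d:S\to[-1,1]$, define
\begin{equation}\label{eq:p}
D_d=r^1-r^2+\gamma Td,\qquad p(s)=\big(c_s(d(s))+d(s),\;c_s(d(s))\big).
\end{equation}
Note that $|D_d|\le1$.
The \emph{target} $p(s)$ is the lowest pair with lead $d(s)$ that satisfies
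\begin{equation}\label{eq:above}
\ip\lambda{p(s)}\ge\ell_\lambda(s)\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

\begin{theorem}\label{thm:char}
Let $E$, $d$ and $p$ be as above, and let $\pi$ be a stationary joint policy.
Suppose that every state $s$ has a weight $\lambda(s)\in\Lambda$ satisfying the following conditions.
\begin{description}
\item[\itshape tightness:] $\ell_{\lambda(s)}(s)-\lambda(s)d(s)\ge c_s(d(s))-\eta$.
\item[\itshape safety:] each profile used by $\pi(s)$ is $\lambda$-safe at $s$ for some $\lambda\in\Lambda$ with $|\lambda-\lambda(s)|\le\eta$.
\item[\itshape balance:] $\big|\E_{a\sim\pi(s)}D_d(s,a)-d(s)\big|\le5\eta$.
\end{description}
Then at every state $s$:
\begin{enumerate}[label=(\roman*)]
\item $p(s)\in[0,2]^2$, and $p(s)\ge e-\eta$ for some $e\in\conv E(s)$;
\item $\E_{a\sim\pi(s)}\B p(s,a)\ge p(s)-10\eta$;
\item if $E$ is self-generating, $\pi$ is $\frac{13\eta}{(1-\gamma)^2}$-or-better at $s$, with a subgame perfect benchmark.
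\end{enumerate}
\end{theorem}

\begin{proof}
(i) The weights $0$ and $1$ in \eqref{eq:above} give $p\ge0$.
The bounds $\ell\le1$ and $|d|\le1$ give $p\le2$.
Both sides of \eqref{eq:above} are $1$-Lipschitz in $\lambda$, so $\ip\lambda{p(s)}\ge\ell_\lambda(s)-\eta$ for all $\lambda\in[0,1]$.
By the minimax theorem,
\[
\max_{e\in\conv E(s)}\ \min_{\lambda\in[0,1]}\ip\lambda{p(s)-e}
=\min_{\lambda\in[0,1]}\big[\ip\lambda{p(s)}-\ell_\lambda(s)\big]\ge-\eta .
\]

(ii) Let $a$ be used by $\pi(s)$, and let $\lambda$ be the weight given by \emph{safety}.
Applying \eqref{eq:above} at the next states gives $\ip\lambda{\B p(s,a)}\ge\ell_\lambda(s)-2\eta$.
The coordinates of $\B p(s,a)$ differ by $D_d(s,a)$, so replacing $\lambda$ with $\lambda(s)$ changes each side by at most $\eta$.
With \emph{tightness},
\[
\ip{\lambda(s)}{\B p(s,a)}\ge\ell_{\lambda(s)}(s)-4\eta\ge\ip{\lambda(s)}{p(s)}-5\eta .
\]
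Let $y=\E_{a\sim\pi(s)}\B p(s,a)-p(s)$.
Then $\ip{\lambda(s)}y\ge-5\eta$, while \emph{balance} says that $|y^1-y^2|\le5\eta$.
Each coordinate of $y$ is within $|y^1-y^2|$ of $\ip{\lambda(s)}y$, so $y\ge-10\eta$.

(iii) Iterating (ii) gives $\bar v(s,\pi)\ge p(s)-10\eta/(1-\gamma)$.
Apply Lemma~\ref{lem:aps} to the point $e$ from (i).
This gives $\bar v(s,\pi)\ge\bar v(s,\sigma)-13\eta/(1-\gamma)$.
\end{proof}

\section{Balanced Nash Learning Algorithm}\label{sec:alg}

This section first gives a planner that meets the conditions of Theorem~\ref{thm:char}, and then builds a learner around it.

The planner reaches the transition probabilities only through an \emph{evaluator}.
Given $(s,a)$ and $w:S\to[0,1]$, the evaluator returns a number in $[0,1]$ within $\eta$ of $Tw(s,a)$.
Write $\widetilde\B w$ for the resulting estimate of $\B w$.
Write $\widetilde D_d$ for the difference of the coordinates of $\widetilde\B\big(\frac{1+d}2,\frac{1-d}2\big)$.
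Then $|\widetilde D_d|\le1$ and $|\widetilde D_d-D_d|\le2\eta$.

For each $x\in\{1,1-\eta,\dots,-1\}$, fix a maximizer $\lambda^*(x)$ in the definition of $c_s(x)$.
The \emph{staircase} of $s$ is a sequence of pairs $(x_k,\lambda_k)$, $k=0,1,\dots$, that starts at $(1,\lambda^*(1))$ and ends at $(-1,\lambda^*(-1))$.
From $(x,\lambda^*(x))$ it moves to $(x-\eta,\lambda^*(x))$, and then one grid point at a time to $(x-\eta,\lambda^*(x-\eta))$.
By convention $\lambda_{-1}=\lambda_0$.

\begin{lemma}\label{lem:stair}
A staircase has at most $3/\eta$ steps, and each of its pairs satisfies $\ell_{\lambda_k}(s)-\lambda_kx_k\ge c_s(x_k)-\eta$.
\end{lemma}
\begin{proof}
In Appendix~\ref{app:stair}.
\end{proof}

The planner is Algorithm~\ref{alg}.
It has three phases.
\begin{itemize}[leftmargin=*]
\item \emph{Seeding} runs Nash value iteration and keeps values that recur at individual states.
The iteration need not converge.
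\item \emph{Closing} adds equilibrium values until every state has a safe profile for every weight.
\item \emph{Balancing} first promises player 1 the largest possible lead everywhere.
Whenever the current safe profile cannot deliver the promised lead, that state moves one step along its staircase.
\end{itemize}
The last phase is a monotone iteration in the manner of Tarski \cite{tarski}, and it takes the place of the decreasing Q-tables of \cite{zt}.

\begin{algorithm}
\caption{The Balanced Nash planner (ties are broken by a fixed rule)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs}: $S,A,r,\gamma,\eta$, an evaluator, a Nash operator
\State $w_0\gets0$; \ $L\gets|S||\Lambda|^2$ \Comment{seeding}
\For{$h=1,\dots,L$}
  \State $w_h(s)\gets\Nash\big(\widetilde\B w_{h-1}(s,:)\big)$ for all $s$
\EndFor
\State $E_h(s)\gets\{w_h(s),\dots,w_L(s)\}$ for all $s$ and $0\le h\le L$
\State $E\gets E_h$ for the first $h$ with $E_h=E_{h+1}$
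\Repeat \Comment{closing}
  \For{\textbf{all} $s\in S$ and $\lambda\in\Lambda$}
    \State $w(s')\gets\arg\min_{e\in E(s')}\ip\lambda e$ for all $s'$
    \State $Q\gets\widetilde\B w(s,:)$; \ $e\gets\Nash(Q)$; \ $a_\lambda(s)\gets\arg\max_a\ip\lambda{Q(a)}$
    \State \textbf{if} $\ip\lambda e<\ell_\lambda(s)$ \textbf{then} add $e$ to $E(s)$
  \EndFor
\Until{a full sweep adds no point}
\State build the staircases; \ $k(s)\gets0$ and $d(s)\gets1$ for all $s$ \Comment{balancing}
\Repeat
  \For{\textbf{all} $s\in S$}
    \State $\Delta(s,:)\gets\widetilde D_d(s,:)$
    \State \textbf{if} $\Delta\big(s,a_{\lambda_{k(s)}}(s)\big)<d(s)-2\eta$ \textbf{then} $k(s)\gets k(s)+1$ and $d(s)\gets x_{k(s)}$
  \EndFor
\Until{a full sweep changes no $k(s)$}
\State $\pi(s)\gets$ the lottery over $a_{\lambda_{k(s)-1}}(s)$ and $a_{\lambda_{k(s)}}(s)$ whose mean of $\Delta(s,:)$ is closest to $d(s)$
\State \Return $E$, $\pi$, and $p$ as in \eqref{eq:p}
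\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plan}
For every two-player Markov game, evaluator and Nash operator, Algorithm~\ref{alg} halts after $\Oh(|S|^2/\eta^3)$ operator calls and $\mathrm{poly}(J,1/\eta)$ other operations and evaluator calls.
Its family $E$ is self-generating, and its output satisfies the conditions of Theorem~\ref{thm:char}.

Consequently, a stationary joint policy that is $\epsilon$-or-better at every state, with subgame perfect benchmarks, can be computed in polynomial time with $\Oh\big(|S|^2/(\epsilon^3(1-\gamma)^6)\big)$ operator calls.
The policy uses at most two action profiles per state.
\end{theorem}

\begin{proof}
\emph{Seeding.}
The families $E_0\supseteq\dots\supseteq E_L$ have total sizes in $\{1,\dots,L\}$, so two consecutive ones coincide.
Suppose $E_h=E_{h+1}$.
Every point of $E_h(s)$ then equals $w_j(s)$ for some $j\ge h+1$, and $w_{j-1}$ is a selection from $E_h$.
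The operator and the evaluator each contribute slack $\eta$, so $E_h$ is self-generating.

\emph{Closing.}
Each added point is generated from a selection of the current family, so self-generation is preserved.
Each added point is also new.
There are thus at most $L+1$ sweeps, of $|S||\Lambda|$ operator calls each.
In the last sweep $\ip\lambda e\ge\ell_\lambda(s)$.
If $\xi$ supports $e$ in $Q$, then
\[
\ip\lambda{\B w(s,a_\lambda(s))}\ge\max_a\ip\lambda{Q(a)}-\eta\ge\ip\lambda{Q(\xi)}-\eta\ge\ip\lambda e-2\eta\ge\ell_\lambda(s)-2\eta .
\]
Since $\ip\lambda{w(s')}=\ell_\lambda(s')$ for all $s'$, the profile $a_\lambda(s)$ is $\lambda$-safe.

\emph{Balancing.}
A state with $d(s)=-1$ never advances, because $\widetilde D_d\ge-1$.
By Lemma~\ref{lem:stair} there are at most $3|S|/\eta+1$ sweeps.
Fix $s$, let $k$ be the final value of $k(s)$, and put $\lambda(s)=\lambda_k$.
Lemma~\ref{lem:stair} gives \emph{tightness}, and $|\lambda_{k-1}-\lambda_k|\le\eta$ gives \emph{safety}.

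For \emph{balance}, let $a^+=a_{\lambda_k}(s)$ and $a^-=a_{\lambda_{k-1}}(s)$.
The last sweep did not advance $s$, so $\Delta(s,a^+)\ge d(s)-2\eta$.
Suppose $k\ge1$, and let $d'$ be the lead function just before $s$ advanced to step $k$.
The test that caused the advance implies $D_{d'}(s,a^-)<x_{k-1}$.
Leads only decrease, so $d\le d'$ at every state.
Since $D_d$ is monotone in $d$,
\[
\Delta(s,a^-)\le D_d(s,a^-)+2\eta\le D_{d'}(s,a^-)+2\eta\le x_{k-1}+2\eta\le d(s)+3\eta .
\]
If $k=0$, the same bound holds because $d(s)=1$.
Some lottery over $a^-$ and $a^+$ therefore has a mean of $\Delta$ within $3\eta$ of $d(s)$.
Its mean of $D_d$ is within $5\eta$ of $d(s)$.

The consequence follows from Theorem~\ref{thm:char}(iii), with exact evaluation and $1/\eta=\lceil13/(\epsilon(1-\gamma)^2)\rceil$.
\end{proof}

Now let $R$ and $T$ be unknown.
\emph{Balanced Nash Learning} uses the parameters
\[
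\frac1\eta=\Big\lceil\frac{40}{\epsilon(1-\gamma)^2}\Big\rceil,\quad
\theta=\frac{16\eta}{1-\gamma},\quad
\kappa=\lceil\log_2|S|\rceil,\quad K=J(\kappa+1),\quad
m=\Big\lceil\frac{C}{\eta^2}\ln\frac{K}{\eta\delta}\Big\rceil ,
\]
where $C$ is a large absolute constant.
Note that $\theta<1$.
The algorithm maintains the following objects.
\begin{itemize}[leftmargin=*]
\item \emph{Batches.}
The successive next states observed after each $(s,a)$ are cut into batches of sizes $m,2m,\dots,2^\kappa m$.
Later observations are ignored, so there are $K$ batches in all.
A state is \emph{known} once each of its profiles has a complete batch.

\item \emph{The empirical game $\widehat M$.}
At a known state it has the true rewards, and $\widehat T(s,a,\cdot)$ is the empirical distribution of the latest complete batch.
Unknown states are absorbing with zero rewards, and evaluation at them is exact.

\item \emph{An evaluator for $\widehat M$.}
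Each batch has a distribution $\mu$ on $S$, initially uniform.
On a query $w$, let $\mu w$ be the mean of $w$ under $\mu$.
While $|\widehat Tw(s,a)-\mu w|>\eta$, the evaluator makes a \emph{correction}.
It multiplies each $\mu(s')$ by $1\pm\eta w(s')/2$, with the sign of $\widehat Tw(s,a)-\mu w$, and renormalizes.
It then returns $\mu w$.
This is the lazy multiplicative weights rule of \cite{hr}, without noise.

\item \emph{An escape function $u$.}
It is computed by sweeps over the known states, starting from $u\equiv1$.
Let $a_u(s)$ be a profile with the largest estimate of $\gamma\widehat Tu(s,\cdot)$.
If this estimate is at most $u(s)-2\eta$, lower $u(s)$ by $\eta$.
Stop after a sweep with no change.
\end{itemize}
At the start, and whenever a batch is completed, the players compute a new \emph{plan} $(E,\pi,p,u)$.
They do so by running Algorithm~\ref{alg} on $\widehat M$ and recomputing $u$.
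Between these times they follow a stationary rule that separates exploration from exploitation, as in \cite{ks}:
\begin{enumerate}[label=(\alph*)]
\item at an unknown state, play the first profile that has no complete batch;
\item at a known state with $u(s)>\theta$, play $a_u(s)$;
\item at any other state, draw a profile from $\pi(s)$.
\end{enumerate}
Steps of types (a) and (b) are called \emph{exploring}.
Both players compute the same plans, because they see the same data.

\section{PAC Properties of Balanced Nash Learning}

This section bounds the sample complexity of the learner.
The next states for each $(s,a)$ may be drawn in advance and revealed one per visit.
The $K$ batches are then independent, whether or not they are ever revealed.
A subscript $t$ marks the plan in force at step $t$.

\begin{lemma}\label{lem:book}
Each batch receives at most $4\eta^{-2}\ln|S|$ corrections.
The computation of $u$ takes at most $|S|/\eta+1$ sweeps.
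It ends with $u\in[0,1]^S$, with $u=1$ at unknown states, and with
\[
\gamma\max_a\widehat Tu(s,a)\le u(s)\le\gamma\widehat Tu(s,a_u(s))+3\eta\qquad\text{at known states.}
\]
\end{lemma}
\begin{proof}
In Appendix~\ref{app:book}.
\end{proof}

A batch may be far smaller than $|S|$, so $\widehat T$ need not be close to $T$.
Equilibrium \emph{values} nevertheless transfer from $\widehat M$ to $M$.
For $e\in[0,1]^2$, let $G_s(e)$ be the infimum of all $g$ for which some pair of policies $\sigma$ in the true game satisfies
\begin{equation}\label{eq:G}
\bar v^i(s,\sigma)\ge e^i-g\quad\text{and}\quad\sup_{\tau^i}\bar v^i(s,\tau^i,\sigma^{-i})\le e^i+g,\qquad i=1,2 .
\end{equation}

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/5$, every plan satisfies $G_s(e)\le u(s)+\frac{3\eta}{1-\gamma}$ for all $s$ and all $e\in\conv E(s)$.
\end{lemma}
\begin{proof}
In Appendix~\ref{app:valid}.
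\end{proof}

The plan's own predictions need to be accurate only along the trajectory.
If $s_t$ is known, let $h_t$ be the largest value of
$\big|\sqrt{\widehat T_tw(s_t,a_t)}-\sqrt{Tw(s_t,a_t)}\big|$
among those $w\in\{u_t,p^1_t/2,p^2_t/2\}$ for which $|\widehat T_tw-Tw|(s_t,a_t)>\eta$.
Let $h_t=0$ if there is no such $w$ or if $s_t$ is unknown.
At a known state, for these three functions and every $\rho\in(0,1]$, the inequality $2h\sqrt x\le\rho x+h^2/\rho$ gives
\begin{equation}\label{eq:acc}
Tw(s_t,a_t)\ge(1-\rho)\widehat T_tw(s_t,a_t)-h_t^2/\rho-\eta .
\end{equation}
This holds on every sample path.

\begin{lemma}\label{lem:path}
With probability at least $1-2\delta/5$, we have $\sum_th_t^2=\Ot(J/\eta^2)$.
\end{lemma}
\begin{proof}
In Appendix~\ref{app:path}.
\end{proof}

\begin{lemma}\label{lem:explore}
On the event of Lemma~\ref{lem:path}, outside a further event of probability $\delta/5$, the number of exploring steps is $\Ot\big(J/(\eta^3(1-\gamma))\big)$.
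\end{lemma}
\begin{proof}
In Appendix~\ref{app:explore}.
\end{proof}

\begin{theorem}\label{thm:pac}
In every two-player Markov game with shared observations and a public coin, and for every Nash operator, Balanced Nash Learning is \textsc{pac} in the sense of Definition~\ref{def:pac}, with sample complexity
\[
\Ot\left(\frac{|S||A^1||A^2|}{\epsilon^4(1-\gamma)^9}\right).
\]
It follows a stationary joint policy that changes at most $K$ times.
Computing all its plans takes polynomial time and polynomially many operator calls.
\end{theorem}

\begin{proof}
There are at most $K+1$ plans, so the computational claims follow from Theorem~\ref{thm:plan} and Lemma~\ref{lem:book}.
All queries take values in multiples of $\eta/2$, which keeps the bit lengths polynomial.

Let $\E_t$ denote expectation given the history up to $s_t$.
Set $z_t=2$ if step $t$ is exploring or completes a batch, and $z_t=2\min(1,h_t^2/\eta)$ otherwise.
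We claim that at every history
\begin{equation}\label{eq:step}
p_t(s_t)\le\E_t\big[r(s_t,a_t)+\gamma p_{t+1}(s_{t+1})+z_t\big]+14\eta .
\end{equation}
At an exploring step this follows from $0\le p\le2$.
At any other step, Theorem~\ref{thm:char}(ii) for $\widehat M$ gives
$p_t(s_t)\le\E_t[(r+\gamma\widehat T_tp_t)(s_t,a_t)]+10\eta$.
If playing $a_t$ completes a batch, then $\gamma\widehat T_tp_t\le z_t$.
Otherwise $p_{t+1}=p_t$, and \eqref{eq:acc} with $\rho=\eta$ gives $\widehat T_tp_t\le Tp_t+z_t+4\eta$ at $(s_t,a_t)$.
This proves \eqref{eq:step}.

Let $H=\lceil\ln(2/\eta)/(1-\gamma)\rceil$ and $Y_t=z_t+\dots+z_{t+H-1}$.
Call $t$ \emph{good} if $\E_tY_t\le\eta/(1-\gamma)$.
Iterating \eqref{eq:step} for $H$ steps and using $2\gamma^H\le\eta$ shows that at a good step
\[
\bar v(s_t,\mathcal A_t)\ge p_t(s_t)-\frac{16\eta}{1-\gamma}\ge e-\frac{17\eta}{1-\gamma},
\]
where $e\in\conv E_t(s_t)$ is given by Theorem~\ref{thm:char}(i).
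A good step is not exploring, so $u_t(s_t)\le\theta$.
Lemma~\ref{lem:valid} then gives $G_{s_t}(e)\le19\eta/(1-\gamma)$.
Choose $\sigma$ satisfying \eqref{eq:G} with $g=20\eta/(1-\gamma)$.
Since $40\eta\le\epsilon(1-\gamma)^2$, this $\sigma$ is an $\epsilon$-Nash equilibrium at $s_t$, and $v(s_t,\mathcal A_t)\ge v(s_t,\sigma)-\epsilon$.

It remains to count the steps that are not good.
Lemmas~\ref{lem:path} and~\ref{lem:explore} give
$Z:=\sum_tz_t=\Ot\big(J/(\eta^3(1-\gamma))\big)$.
Fix a residue class of $t$ modulo $H$, so that its windows are disjoint.
Every random $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$.
The exponentials of the partial sums of $(\E_tY_t/2-Y_t)/(2H)$ over the class therefore form a supermartingale.
By Ville's maximal inequality, outside an event of probability $\delta/(5H)$ the sum of $\E_tY_t$ over the class is at most $2Z+4H\ln(5H/\delta)$.
Adding over the $H$ classes, the number of steps that are not good is at most
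\[
\frac{1-\gamma}{\eta}\,H\big(2Z+4H\ln(5H/\delta)\big)=\Ot\Big(\frac{J}{\eta^4(1-\gamma)}\Big).
\]
The failure probabilities add up to $\delta$, and substituting $\eta$ gives the stated bound.
\end{proof}

\begin{remark}
The proof also recovers the stationary benchmark of \cite{zt} when the operator is nonexpansive.
Let $\bar v_*$ be the normalized value of a stationary equilibrium.
Suppose that every call at a known state $s$ satisfies
\[
\|\Nash(Q)-\bar v_*(s)\|_\infty\le\eta+\max_a\|Q(a)-\B\bar v_*(s,a)\|_\infty .
\]
This holds if both stage games are solved by saddle points, or both by global optima \cite{hu}.
Replace $G_s(e)$ by $\|e-\bar v_*(s)\|_\infty$.
Inequality \eqref{eq:g} in Appendix~\ref{app:valid} then follows from Hoeffding's inequality for the fixed function $\bar v_*$, and Theorem~\ref{thm:pac} holds with this exact equilibrium as the benchmark.
\end{remark}

\section{Hardness Results}

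This section shows that two natural strengthenings of the results above are PPAD-hard.
Both reductions start from \textsc{Pure-Circuit}, which is PPAD-complete \cite{pure}.
In that problem, each node of a circuit, which may contain cycles, is the output of exactly one gate.
The task is to label the nodes by $0$, $1$ or $\bot$ under two rules.
A \textsc{nor} gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
A \textsc{purify} gate has one input and two outputs.
At least one output is $0$ or $1$, and both equal the input if the input is $0$ or $1$.

It is enough to assign numbers in $[0,1]$ to the nodes so that a node with value $x$ and input values $y,z$ obeys
\begin{equation}\label{eq:gates}
\begin{array}{l|cc}
 & x\le0.01\text{ whenever} & x\ge0.99\text{ whenever}\\\hline
\text{\textsc{nor} output} & \max(y,z)\ge0.9 & \max(y,z)\le0.1\\
\text{first \textsc{purify} output} & y\le0.1 & y\ge0.5\\
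\text{second \textsc{purify} output} & y\le0.5 & y\ge0.9
\end{array}
\end{equation}
For a \textsc{purify} output we set $z=y$.
Call a labeling \emph{faithful} if it gives $0$ whenever $x\le0.01$ and only if $x\le0.1$, and gives $1$ whenever $x\ge0.99$ and only if $x\ge0.9$.
A faithful labeling of numbers that obey \eqref{eq:gates} solves the instance.

\begin{theorem}\label{thm:stat}
There are constants $\gamma,\epsilon>0$ with the following property.
Consider turn-based two-player games with two actions per player, an algorithm $\mathcal A$ that takes polynomial time per step, and a bound $N$ polynomial in $|S|$.
Suppose that in every such game, with probability at least $2/3$, there is a single pair $\pi_*$ of stationary policies that is an $\epsilon$-Nash equilibrium at every state and satisfies $v(s_t,\mathcal A_t)\ge v(s_t,\pi_*)-\epsilon$ for all but $N$ steps.
Then every problem in PPAD has a randomized polynomial-time algorithm.
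\end{theorem}

\begin{proof}
Gates are simulated by alternating owners, as in \cite{dgz}.
The additional step is to read the solution from a learner that only dominates the equilibrium.
Take $\gamma$ small and $\epsilon=\gamma^2$.

The game has an \emph{idle} state, which pays nothing and leads to a uniformly random state.
Every other state has an owner, a threshold $\tau$, and two input states $y,z$ owned by the other player.
The owner chooses a bit $b$.
If $b=0$, the owner receives $\gamma\tau/2$ and play moves to the idle state.
If $b=1$, the owner receives $0$ and play moves to $y$, $z$ and the idle state with probabilities $\frac14,\frac14,\frac12$.
The other player receives $b$, or $1-b$ if the state is \emph{negated}.
Let $o(s)$ be the mean of this last reward under $\pi_*$.

Up to $\Oh(\gamma^2)$, the two choices are worth $\gamma\tau/2$ and $\gamma\bar o/2$ to the owner, where $\bar o=(o(y)+o(z))/2$.
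If $|\bar o-\tau|\ge0.04$, the worse choice thus has probability $\Oh(\gamma)$.
Represent each circuit node by a state of player 1 with threshold $0.5$, both of whose inputs are one auxiliary state of player 2.
The auxiliary state reads the node's inputs.
For the three rows of \eqref{eq:gates} it has threshold $0.3$ (negated), $0.3$ and $0.7$, respectively.
The numbers $o$ at the node states then obey \eqref{eq:gates}.

For each node state $y$ and each $\tau\in\{0.05,0.95\}$, add a \emph{probe}.
This is a negated state of player 2 with threshold $\tau$ and both inputs $y$.
Consider a visit to the probe at which the guarantee holds, and let $q$ be the learner's conditional probability of $b=1$.
\begin{itemize}[leftmargin=*]
\item If $o(y)\le\tau-0.04$, then $\pi_*$ gives player 1 at least $1-\Oh(\gamma)$.
The learner gives it at most $1-q+\Oh(\gamma)$.
Hence $q=\Oh(\gamma)$.
\item If $o(y)\ge\tau+0.04$, then $\pi_*$ gives player 2 at least $\gamma(\tau+0.04)/2-\Oh(\gamma^2)$.
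The learner gives it at most $\gamma(\tau+q)/2+\Oh(\gamma^2)$.
Hence $q\ge0.04-\Oh(\gamma)$.
\end{itemize}

From any history, each state is entered within two steps with probability at least $1/(2|S|)$.
Let $n$ be a large constant multiple of $N+\ln|S|$, and simulate $\Oh(|S|n)$ steps.
By the Chernoff and Azuma inequalities, with probability at least $0.9$ every probe is visited $n$ times, and the frequency of $b=1$ in its first $n$ visits is within $0.005$ of the average of $q$.
The $N$ exceptional steps change that average by at most $0.005$.
Label $y$ by $0$ if its probe at $0.05$ has frequency below $0.02$.
Label it by $1$ if its probe at $0.95$ has frequency at least $0.02$, and by $\bot$ otherwise.
With probability above $1/2$ this labeling is faithful, and a solution can be checked in polynomial time.
\end{proof}

The definitions extend to any number of players.
A stationary $\epsilon$-or-better policy always exists, because a stationary equilibrium does \cite{fink}.
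With four players it is hard to find.
The proof uses \emph{ratio gates}, which map $(y,z)\in[0,1]^2$ to $f/(f+g)$, or to $g/(f+g)$ when negated, where
\[
f=\alpha(y+\nu),\qquad g=\alpha'(1-z+\nu),
\]
and $\alpha,\alpha',\nu\in(0,1]$ are rational parameters.

\begin{lemma}\label{lem:ratio}
There are three fixed layered circuits of ratio gates, of the same even depth, and a constant $\zeta>0$, such that the circuits obey the three rows of \eqref{eq:gates} even if each gate value in $[0,1]$ is off by up to $\zeta$.
\end{lemma}
\begin{proof}
In Appendix~\ref{app:ratio}.
\end{proof}

\begin{theorem}\label{thm:four}
There are constants $\gamma,\epsilon>0$ for which it is PPAD-hard to find a stationary joint policy that is $\epsilon$-or-better at every state of a given four-player Markov game with two actions per player.
As in Theorem~\ref{thm:plan}, the benchmark may depend on the state, use the whole history, and use the public coin.
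\end{theorem}

\begin{proof}
Replace each node of a \textsc{Pure-Circuit} instance by its circuit from Lemma~\ref{lem:ratio}.
Create an absorbing state with zero rewards, and one state for each ratio gate.
Players 1 and 2 own the odd and even layers, so the inputs $y,z$ of a gate belong to the other of these two players.
Choose a small constant $\beta$, then a much smaller $\gamma$, and let $\epsilon=\gamma^4$.

At a gate, the owner \emph{stays} or \emph{quits}, and player 4 simultaneously chooses a bit $b$.
\begin{itemize}[leftmargin=*]
\item If the owner quits, it receives $0$ and play is absorbed.
\item If it stays and $b=0$, it receives $\gamma\alpha\nu$ and play moves to $y$ with probability $\alpha$.
If it stays and $b=1$, it receives $-\gamma\alpha'(1+\nu)$ and play moves to $z$ with probability $\alpha'$.
With the remaining probability play is absorbed.
\item The other of players 1 and 2 receives $b$, or $1-b$ if the gate is negated.
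This reward is the gate's \emph{output}.
\item Player 3 receives minus the sum of the rewards of players 1 and 2.
\item Player 4 receives $\beta b-(1+b)\mathbf 1\{\text{quit}\}$.
\end{itemize}
All rewards lie in $[-3,3]$, and rescaling them to $[0,1]$ only divides $\epsilon$ by $6$.
Up to $\Oh(\gamma^2)$, staying is worth $\gamma f$ to the owner if $b=0$, and $-\gamma g$ if $b=1$.
Here $f$ and $g$ are evaluated at the expected outputs of the next step.
Whatever the continuation, they lie between two positive constants.

Let $\sigma$ be any $\epsilon$-Nash equilibrium at a gate $s$.
Condition on the first coin.
Let $q$ be the probability of quitting, and let $W$ be the owner's value if it stays and then follows $\sigma$.
Consider the four deviations in which the owner or player 4 fixes its first action.
A player may deviate only at those coin values where doing so pays.
Hence, outside a set of coin values of probability $4\gamma^2$, each deviation gains at most $\gamma^2$.
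Fix a coin value outside this set.

Player 4 gains $\beta-q+\Oh(\gamma)$ by choosing $b=1$ in place of $b=0$.
If $q\ge2\beta$, then $b=1$ has probability $\Oh(\gamma/\beta)$, so $W\ge c\gamma$ for a constant $c>0$.
Always staying then gains $qW>\gamma^2$, a contradiction.
If $q\le\beta/2$, then $b=0$ has probability $\Oh(\gamma/\beta)$, so $W\le-c\gamma$.
Always quitting then gains more than $\gamma^2$, again a contradiction.
Thus $\beta/2<q<2\beta$, and the owner's value $(1-q)W$ lies in $[-\gamma^2,2\gamma^2/\beta]$.
After averaging over the coin, the owner's value under $\sigma$ is $\Oh(\gamma^2/\beta)$ in absolute value, and player 4's value is at least $-4\beta-\Oh(\gamma)$.

Now let $\pi$ be stationary with $v(s,\pi)\ge v(s,\sigma)-\epsilon$.
The values of players 1, 2 and 3 always sum to zero, so each is within $2\epsilon$ of its value under $\sigma$.
Player 4's value is at most $\beta-\Pr_{\pi(s)}(\text{quit})+\Oh(\gamma)$, so $\pi(s)$ quits with probability at most $6\beta$.
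Let $x$ be the probability of $b=1$ under $\pi(s)$.
Dividing the owner's value by $\gamma$ gives
\[
|(1-x)f-xg|=\Oh(\beta+\gamma/\beta).
\]
Because $\pi$ is stationary, $f$ and $g$ are now evaluated at the expected outputs under $\pi(y)$ and $\pi(z)$.
If $\pi$ is $\epsilon$-or-better at every state, its expected outputs therefore satisfy every ratio gate to within $\zeta$.
By Lemma~\ref{lem:ratio} they obey \eqref{eq:gates}, and they yield a solution.
\end{proof}

\section{Conclusion}

For two players with a public coin, stationary play that earns approximate equilibrium values or better can be found from stage games alone.
It can be learned on one trajectory with sample complexity nearly linear in the number of state-action profiles.
The monotonicity that earlier analyses assumed is supplied in every such game by the lead of one player over the other.
The problem becomes PPAD-hard with a single stationary benchmark, or with four players.
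This paper leaves open the case of three players, the need for the public coin, and the existence of a model-free algorithm with the same sample complexity.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:aps}}\label{app:aps}

For every state and every point of its set, fix a selection $w$ and a supporting pair $\xi$ as in the definition of self-generation.
The players keep a current point $e_t\in E(s_t)$.
They use the coin to draw $e_0\in E(s)$ with mean $e$.
At step $t$ they play the pair $\xi$ attached to $(s_t,e_t)$, and then set $e_{t+1}=w(s_{t+1})$.

If both comply, the conditional mean of $r^i(s_t,a_t)+\gamma e^i_{t+1}$ is at least $e^i_t-2\eta$.
If player $i$ uses any policy while the other complies, it is at most $e^i_t+2\eta$.
Sum these inequalities with discounting.
After any history, compliance gives player $i$ a normalized value of at least $e^i_t-2\eta/(1-\gamma)$, and no policy gives more than $e^i_t+2\eta/(1-\gamma)$.
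Both claims follow.

\section{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

Let $\lambda=\lambda^*(x)$ and $\lambda'=\lambda^*(x-\eta)$.
Adding the two inequalities that express their optimality gives $\lambda'\ge\lambda$.
The staircase thus makes $2/\eta$ moves in $x$ and at most $1/\eta$ moves in the weight.

The claimed inequality is clear at the pairs $(x,\lambda^*(x))$.
At $(x-\eta,\lambda)$,
\[
\ell_\lambda(s)-\lambda(x-\eta)\ge\ell_\lambda(s)-\lambda x=c_s(x)\ge c_s(x-\eta)-\eta .
\]
The inequality therefore holds at both $(x-\eta,\lambda)$ and $(x-\eta,\lambda')$.
Its left side is concave in the weight, so it also holds at every weight between them.

\section{Proof of Lemma~\ref{lem:book}}\label{app:book}

Let $P$ be the empirical distribution of a batch.
Initially $\mathrm{KL}(P\|\mu)\le\ln|S|$.
Let $\beta=\pm\eta/2$ be the signed step of a correction.
Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, the correction lowers the divergence by
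\[
P\ln(1+\beta w)-\ln(1+\beta\,\mu w)\ge\beta(Pw-\mu w)-\beta^2\ge\eta^2/4 .
\]
The divergence is nonnegative, which gives the first claim.

A value $u(s)$ is lowered only if it is at least $2\eta$.
Hence $u$ stays in $[0,1]$, and there are at most $|S|/\eta$ decrements.
The inequality $\gamma\max_a\widehat Tu(s,a)\le u(s)$ holds initially.
It survives a decrement at $s$, because the test has margin $2\eta$ and the evaluator has error $\eta$.
Decrements at other states only lower its left side.
The upper bound on $u(s)$ follows from the failure of the test in the last sweep.

\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

Each $G_s$ takes values in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|_\infty$.
It is also convex.
Indeed, if the coin chooses between two pairs of policies, both the values and the best-response values are averaged.
For $y\in\mathbb R^2$ with $\|y\|_1\le1$, define
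\[
F_y(s)=\max_{e\in[0,1]^2}\,[y\cdot e-G_s(e)]\in[-1,1].
\]
These functions depend only on the true game, and they are $1$-Lipschitz in $y$ for $\|\cdot\|_1$.
Apply Hoeffding's inequality on an $\eta/4$-net of $\Oh(\eta^{-2})$ vectors $y$.
By the choice of $m$, with probability at least $1-\delta/5$ every batch satisfies $\widehat TF_y\le TF_y+\eta$ at its own $(s,a)$, for all $y$.
Work on this event.

Fix a plan, a known state $s$ and a profile $a$, and drop the argument $(s,a)$.
For $w:S\to[0,1]^2$, write $G\circ w$ for the function $s'\mapsto G_{s'}(w(s'))$.
The minimax theorem gives
\begin{align}
\min_{w':S\to[0,1]^2}\Big[\|\widehat Tw-Tw'\|_\infty+T(G\circ w')\Big]
&=\max_{\|y\|_1\le1}\big[y\cdot\widehat Tw-TF_y\big]\notag\\
&\le\max_{\|y\|_1\le1}\widehat T(y\cdot w-F_y)+\eta
\;\le\;\widehat T(G\circ w)+\eta .\label{eq:transfer}
\end{align}
This holds for all $w$ at once, including those computed from the data.

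Let $g(s)=\max_{e\in E(s)}G_s(e)$.
Take $e\in E(s)$ at a known state, with its selection $w$ and supporting pair $\xi$ in $\widehat M$.
For each profile $a$, let $w_a$ attain the minimum in \eqref{eq:transfer}.
In the true game, let the players play $\xi$.
After observing $(a,s')$, let them continue with policies that come arbitrarily close to attaining $G_{s'}(w_a(s'))$.

Suppose the first profile is $a$.
By \eqref{eq:transfer}, up to an arbitrarily small error, compliance then gives each player at least its coordinate of
$r(s,a)+\gamma\widehat Tw(s,a)-\gamma(\widehat Tg(s,a)+\eta)$.
Likewise, no unilateral change of continuation gives a player more than its coordinate of
$r(s,a)+\gamma\widehat Tw(s,a)+\gamma(\widehat Tg(s,a)+\eta)$.
Since $\xi$ supports $e$ with slack $2\eta$,
\begin{equation}\label{eq:g}
g(s)\le3\eta+\gamma\max_a\widehat Tg(s,a)\qquad\text{at known states.}
\end{equation}
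At unknown states $g\le1=u$.
By \eqref{eq:g} and Lemma~\ref{lem:book}, the number $\Gamma=\max_s(g(s)-u(s))_+$ satisfies $\Gamma\le3\eta+\gamma\Gamma$.
This proves the bound on $E(s)$, and convexity extends it to $\conv E(s)$.

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

The last batch of each $(s,a)$ has at least $|S|m$ samples.
Apply Hoeffding's inequality to all subsets of $S$.
With probability at least $1-\delta/5$, every last batch estimates $Tw$ to within $\eta$ for all $w\in[0,1]^S$.
On this event, $h_t=0$ whenever a last batch is in use.

For the other batches we combine a description-length argument \cite{dwork} with a union bound over the order in which batches are completed \cite{zcld}.
The \emph{record} of a run lists two kinds of events in order.
A batch completion is recorded by its pair $(s,a)$.
A correction is recorded by its sign and by the serial number of the evaluator call.
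By Lemma~\ref{lem:book}, a record has at most $K(1+4\eta^{-2}\ln|S|)$ entries.
A run makes $\mathrm{poly}(J,1/\eta)$ evaluator calls, so each entry has $\mathrm{poly}(J,1/\eta)$ possible values.
The set $\mathcal R$ of possible records therefore satisfies $\ln|\mathcal R|=\Ot(J/\eta^2)$.

The rewards and the Nash operator are fixed, and the planning computations see the samples only through the evaluator.
By induction over the calls, the record determines every query, every answer and every plan.
It thus determines the set $W$ of all functions $u$, $p^1/2$ and $p^2/2$ that occur in the run, and $|W|\le3(K+1)$.

Fix a member of $\mathcal R$, without conditioning on its occurrence.
For a batch $b$ with size $n_b$, empirical distribution $P_b$ and true distribution $T_b$, let
\[
\chi_b=\max_{w\in W}\big|\sqrt{P_bw}-\sqrt{T_bw}\big| .
\]
The binary relative entropy of $q$ with respect to $q'$ is at least $(\sqrt q-\sqrt{q'})^2$.
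By \cite[Theorem~1]{hoeffding}, the deviation $X$ for a single $w$ therefore satisfies $\Pr(X>x)\le2e^{-n_bx^2}$.
Integrating gives $\E e^{n_bX^2/2}\le3$, and so $\E e^{n_b\chi_b^2/2}\le3|W|$.
The batches are independent.
By Markov's inequality and a union bound over $\mathcal R$, with probability at least $1-\delta/5$ every record satisfies
\[
\sum_bn_b\chi_b^2\le2K\ln(9K+9)+2\ln(5|\mathcal R|/\delta)=\Ot(J/\eta^2).
\]
In particular, the realized record does.
A batch that is not last is in use for at most $2n_b$ visits to its pair $(s,a)$.
Hence $\sum_th_t^2\le2\sum_bn_b\chi_b^2$.

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

Call a step \emph{exceptional} if its state is unknown or it completes a batch.
There are at most $Jm+K$ such steps.
Let $I$ be the set of the remaining exploring steps, and let $\phi_t=(u_t(s_t)-\theta)_+\in[0,1]$.
At a step that is not exploring, $\phi_t=0$, so $\phi_{t+1}-\phi_t\ge0$.
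At an exceptional step, $\phi_{t+1}-\phi_t\ge-1$.

Let $t\in I$.
The plan does not change, so $\phi_{t+1}-\phi_t\ge u_t(s_{t+1})-u_t(s_t)$.
Use \eqref{eq:acc} with $\rho=(1-\gamma)/2$, for which $1-\rho=\gamma+\rho$ and $\rho\theta=8\eta$.
Lemma~\ref{lem:book} gives $\gamma\widehat T_tu_t(s_t,a_t)\ge u_t(s_t)-3\eta\ge\theta-3\eta$.
Therefore
\[
Tu_t(s_t,a_t)-u_t(s_t)\ge\rho(\theta-3\eta)-4\eta-h_t^2/\rho\ge2\eta-h_t^2/\rho .
\]

Membership of $t$ in $I$ is decided before $s_{t+1}$ is drawn.
The variables $\psi_t=Tu_t(s_t,a_t)-u_t(s_{t+1})$ have conditional mean zero and lie in intervals of length one.
By Hoeffding's lemma, the exponentials of the partial sums of $8\eta(\psi_t-\eta)$ over $I$ form a supermartingale.
By Ville's inequality, outside an event of probability $\delta/5$, all partial sums of $\psi_t-\eta$ over $I$ are at most $\ln(5/\delta)/(8\eta)$.
Sum the increments of $\phi$ up to any time, and let that time grow.
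This gives
\[
\eta|I|\le1+Jm+K+\frac{2}{1-\gamma}\sum_th_t^2+\frac{\ln(5/\delta)}{8\eta},
\]
and Lemma~\ref{lem:path} completes the proof.

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

Let $\omega(x)=x/(1-x)$ denote the odds of $x$.
A ratio gate has output odds $\rho(y+\nu)/(1-z+\nu)$, where $\rho=\alpha/\alpha'$ can be any positive rational.
Negation inverts the odds.
All limits below are uniform when the inputs range over a compact subset of $(0,1)$.

With $y=z$ and $\nu\to0$, one gate multiplies the odds by $\rho$.
One layer can thus produce, in the limit, $y'$ with odds $\omega(y)/n$ and $z'$ with odds $n\,\omega(z)$.
A second layer then produces the odds
\[
\rho\,\frac{y'}{1-z'}=\rho\,\omega(y)\,\frac{1+n\,\omega(z)}{n+\omega(y)}\;\longrightarrow\;\rho\,\omega(y)\,\omega(z)\qquad(n\to\infty).
\]
Two layers therefore multiply odds to any desired accuracy.
In particular, they can square them.

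Now take arbitrary inputs $y,z\in[0,1]$.
A first layer with $\rho=\nu=1$ produces the odds $\varphi(y)$ and $\varphi(z)$, where $\varphi(x)=(1+x)/(2-x)\in[\frac12,2]$.
Follow it with one multiplication, $j$ squarings, and one layer that copies or negates.
This circuit has depth $2j+4$.
All its ideal intermediate values lie in a compact subset of $(0,1)$, so its output odds can be made uniformly close to
\[
\big(\rho\,\varphi(y)\,\varphi(z)\big)^{\pm2^j}.
\]
We have $\varphi(0.1)=11/19$, $\varphi(0.5)=1$ and $\varphi(0.9)=19/11$.
For the three rows of \eqref{eq:gates}, take $\rho=2$ with negation, $\rho=2$, and $\rho=1/2$, respectively.
In every case listed there, $\rho\,\varphi(y)\varphi(z)$ is at most $0.7$ or at least $1.4$, on the required side.
With $j=5$ and suitable gate parameters, the circuits obey \eqref{eq:gates} with $0.001$ and $0.999$ in place of $0.01$ and $0.99$.
They have finitely many gates, each uniformly continuous on $[0,1]^2$.
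Errors of some constant size $\zeta>0$ therefore preserve \eqref{eq:gates}.

\end{document}
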